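\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand*{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{Separating concept shift from label shift:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a short proof of Vovk's theorem
  that, under exchangeability,
  the conformal p-values for detecting concept shift and those for detecting label shift
  are all independent and uniformly distributed.
  The proof is self-contained and covers the full statement,
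  including tied scores and arbitrary measurable object spaces.
  It needs no random multisets, filtrations, or conditional expectations.
  We compute one ordinary expectation for the last pair of p-values,
  and independence over time then follows by a change of measure that preserves exchangeability.
\end{abstract}

\section{Introduction}

One way to monitor a stream of data is to gamble against the hypothesis that it is exchangeable.
Conformal prediction makes this possible by turning exchangeable observations
into independent uniformly distributed p-values
(see \cite{Vovk:2002} and \cite[Section~7.1 and Theorem~8.1]{ALRW}).
A gambler who multiplies their capital many times by betting on these p-values
has found evidence against exchangeability.

In classification we may also ask what has changed:
the frequencies of the labels (\emph{label shift})
or the distribution of the objects having a given label (\emph{concept shift}).
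Vovk \cite{Vovk:2020} addresses this question by computing two p-values at each step.
One ranks the new observation within its class,
and the other ranks its class against the rest of the data.
His main result \cite[Theorem~2]{Vovk:2020} says that all these p-values are independent and uniform.
We can therefore bet on the two streams separately and multiply the capitals.

The usual route to results of this kind goes back to \cite{Vovk:2002}.
One finds the conditional distribution of the $n$th p-value
given the multiset of the first $n$ observations and everything that happens afterwards.
This is the method of \cite[Section~8.7]{ALRW},
of its extension to two streams in \cite[Appendix~A]{Vovk:2020},
and of the more recent treatments of one stream in \cite[Theorem~8.2]{ABB} and \cite{Lardy}.

Our aim is to show that these conditional distributions are not needed.
It is enough to know the unconditional distribution of the last pair of p-values,
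provided we know it for \emph{every} finite exchangeable sequence.
The reason is that an exchangeable distribution multiplied by a symmetric density is again exchangeable.

The theorem is stated in Section~\ref{sec:theory} and proved in Appendix~\ref{app:proof}.
Section~\ref{sec:comparison} sets the proof beside the earlier ones and lists the ideas it borrows.

\section{Theory}
\label{sec:theory}

The setting is that of \cite[Section~2]{Vovk:2020}.
An \emph{observation} is a pair $(x,y)\in\mathbf{Z}:=\mathbf{X}\times\mathbf{Y}$,
where $\mathbf{X}$ is a measurable space of \emph{objects} and $\mathbf{Y}$ is a finite set of \emph{labels}.
Write $[n]:=\{1,\dots,n\}$.
For a sequence $s$ of length $n$ and a permutation $\pi$ of $[n]$,
write $s^\pi:=(s_{\pi(1)},\dots,s_{\pi(n)})$.
A random sequence $Z=(Z_1,\dots,Z_n)$ is \emph{exchangeable} if every $Z^\pi$ has the same distribution as $Z$,
and an infinite sequence is exchangeable if all its finite initial segments are.

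A \emph{conformity measure} $A$ assigns to each $z\in\mathbf{Z}^n$, $n\ge1$,
a vector of \emph{scores} $A(z)\in\R^n$,
and is required to be \emph{equivariant}: $A(z^\pi)=A(z)^\pi$ for all $\pi$.
The \emph{classes} of $z=((x_1,y_1),\dots,(x_n,y_n))$ are the sets
\[
  C_i := \{j\in[n] : y_j=y_i\},
  \qquad i\in[n].
\]
A \emph{label conformity measure} is a conformity measure whose scores are always constant on each class.

For $a\in\R^n$, $i\in C\subseteq[n]$, and $t\in[0,1]$,
the \emph{smoothed rank} of $i$ in $C$ is
\[
  r_i(a,C,t)
  :=
  \frac{|\{j\in C : a_j<a_i\}| + t\,|\{j\in C : a_j=a_i\}|}{|C|}.
\]
Fix a conformity measure $A$ and a label conformity measure $A'$; they need not be related.
For $z\in\mathbf{Z}^n$ set
\[
  p(z,t) := r_n(A(z),C_n,t),
  \qquad
  p'(z,t) := r_n(A'(z),[n],t).
\]
In the terminology of \cite{Vovk:2020},
$p$ is an arbitrary \emph{simple label-conditional conformal transducer}
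and $p'$ is an arbitrary \emph{label conformal transducer}.
As is implicit there, both are assumed measurable.

\begin{theorem}[{\cite[Theorem~2]{Vovk:2020}}]\label{thm:main}
  Let $Z_1,Z_2,\dots$ be exchangeable random observations.
  Let the random numbers $\tau_1,\tau'_1,\tau_2,\tau'_2,\dots$ be uniform on $[0,1]$,
  mutually independent, and jointly independent of the observations.
  Set
  \[
    P_n := p(Z_1,\dots,Z_n,\tau_n),
    \qquad
    P'_n := p'(Z_1,\dots,Z_n,\tau'_n).
  \]
  Then $P_1,P'_1,P_2,P'_2,\dots$ are independent and uniform on $[0,1]$.
\end{theorem}

\begin{remark}
  The score that $A'$ gives to a class may depend on all the objects seen so far.
  So $P'_n$ need not be a function of the labels and $\tau'_n$,
  and we cannot separate the two streams just by conditioning on the labels.
\end{remark}

The theorem is applied to testing as follows.
A \emph{betting martingale} is a measurable $[0,\infty]$-valued function $F$
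on finite sequences of numbers in $[0,1]$
that equals 1 on the empty sequence and satisfies $\int_0^1 F(s,t)\dd t=F(s)$ for every sequence $s$.

\begin{corollary}[{\cite[Corollary~3]{Vovk:2020}}]\label{cor:product}
  Under the assumptions of Theorem~\ref{thm:main},
  for any betting martingales $F$ and $F'$,
  the process $F(P_1,\dots,P_n)F'(P'_1,\dots,P'_n)$, $n\ge0$,
  is a martingale in the filtration generated by the pairs $(P_n,P'_n)$.
\end{corollary}

The deduction is recalled in Appendix~\ref{app:corollary}.

\section{Comparison}
\label{sec:comparison}

The proof in \cite[Appendix~A]{Vovk:2020} fixes a horizon $N$
and builds a chain of $2N+1$ $\sigma$-algebras from random multisets.
Two lemmas place the p-values in this chain.
Two more give their conditional distributions,
and for these the reader is asked to adapt the proof of \cite[Lemma~8.7]{ALRW}.
An induction that alternates between two families of conditional identities completes the argument.

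The simplest related proof that we know is that of Angelopoulos, Barber, and Bates \cite[Theorem~8.2]{ABB},
which treats one stream of p-values without ties.
It shows that the first $n$ observations are conditionally exchangeable
given their empirical distribution and the later observations,
deduces the conditional distribution of the $n$th p-value,
and checks that the conditioning variables determine all later p-values.
To obtain Theorem~\ref{thm:main} in this way,
one would keep these steps and add the treatment of ties and of the second stream.

In our proof, ties and the second stream are handled by one finite sum, \eqref{eq:sum},
and a change of measure replaces the conditioning steps.
We never have to define a $\sigma$-algebra,
express a p-value as a measurable function of a multiset,
or identify a conditional distribution.
The only outside facts used are Fubini's theorem
and the fact that a distribution on $[0,1]^\infty$ is determined by its finite-dimensional distribution functions.

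The ingredients have earlier sources.
Treating the last observation first, and using the symmetry of a p-value in the preceding observations,
is common to all the proofs cited above.
Lemma~\ref{lem:rank} is the finite case of the randomized probability integral transform
(see, e.g., \cite{Ruschendorf}).
That symmetric conditioning preserves exchangeability is folklore,
familiar from work on conditional coverage (see, e.g., \cite[Chapter~4]{ABB}).
Deriving independence from distribution-freeness is in the spirit of Basu's theorem \cite{Basu}.
Finally, our densities $w_n/c_n$ are conformal e-values in the sense of \cite{VNG},
where products of e-values are studied by conditioning on multisets.
What this note contributes is the induction over all exchangeable distributions at once,
which turns these ingredients into a direct proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The two kinds of independence in Theorem~\ref{thm:main} have separate causes.
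The two p-values at one step are independent
because one is uniform within each class while the other does not distinguish between members of a class.
Different steps are independent
because each pair is distribution-free and ignores the order of the preceding observations.
The second argument makes no reference to ranks,
so it may be useful for other statistics as well.
The proof also applies unchanged to finite exchangeable sequences,
and it does not use the finiteness of $\mathbf{Y}$.

\appendix
\section{Proof of Theorem~\protect\ref{thm:main}}
\label{app:proof}

The idea is that an event concerning $(P_n,P'_n)$ says nothing about the order of $Z_1,\dots,Z_{n-1}$.
Given such an event, we face the same problem with one observation fewer.

We start with a counting fact.
Below, $\lambda$ is Lebesgue measure and $t$ ranges over $[0,1]$.

\begin{lemma}\label{lem:rank}
  For any $a\in\R^n$, nonempty $C\subseteq[n]$, and $\epsilon\in[0,1]$,
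  \[
    \sum_{i\in C}\lambda\{t : r_i(a,C,t)\le\epsilon\} = \epsilon|C|.
  \]
\end{lemma}

\begin{proof}
  Group the indices $i\in C$ by the value of $a_i$.
  A group of $k$ indices, with $l$ indices of $C$ having smaller values, contributes
  \[
    k\,\lambda\{t : l+kt\le\epsilon|C|\}
    =
    \lambda\bigl([l,l+k]\cap[0,\epsilon|C|]\bigr).
  \]
  The intervals $[l,l+k]$ tile $[0,|C|]$, so the contributions add up to $\epsilon|C|$.
\end{proof}

Fix $\epsilon_1,\epsilon'_1,\epsilon_2,\epsilon'_2,\ldots\in(0,1]$ and set $c_n:=\epsilon_n\epsilon'_n$.
We have to show that, for each $n$,
the event that $P_k\le\epsilon_k$ and $P'_k\le\epsilon'_k$ for all $k\le n$ has probability $c_1\cdots c_n$.
For $z\in\mathbf{Z}^n$ and $i\in[n]$, define
\begin{align*}
  u_i(z) &:= \lambda\{t : r_i(A(z),C_i,t)\le\epsilon_n\},\\
  v_i(z) &:= \lambda\{t : r_i(A'(z),[n],t)\le\epsilon'_n\},
\end{align*}
and $w_n(z):=u_n(z)v_n(z)$.
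Integrating out the independent random numbers turns our goal into
\begin{equation}\label{eq:goal}
  \Expect\prod_{k=1}^n w_k(Z_1,\dots,Z_k) = c_1\cdots c_n.
\end{equation}
We prove \eqref{eq:goal} by induction on $n$,
simultaneously for all exchangeable $Z=(Z_1,\dots,Z_n)$ on all probability spaces.
For $n=0$ both sides are 1, so let $n\ge1$.

\paragraph{The last factor.}
On each class, $v_i(z)$ is constant, because $A'$ is a label conformity measure,
and $u_i(z)$ averages to $\epsilon_n$, by Lemma~\ref{lem:rank}.
Summing class by class, and then using the lemma with $C=[n]$, we get
\begin{equation}\label{eq:sum}
  \sum_{i=1}^n u_i(z)v_i(z)
  =
  \epsilon_n\sum_{i=1}^n v_i(z)
  =
  n c_n.
\end{equation}
By equivariance, permuting $z$ permutes its labels and both vectors of scores in the same way,
and so
\begin{equation}\label{eq:symmetry}
  w_n(z^\pi) = u_{\pi(n)}(z)\,v_{\pi(n)}(z).
\end{equation}
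Since $Z$ is exchangeable, \eqref{eq:symmetry} shows that
each of the $n$ terms $u_i(Z)v_i(Z)$ has expectation $\Expect w_n(Z)$.
Hence \eqref{eq:sum} gives $\Expect w_n(Z)=c_n$.

\paragraph{The other factors.}
We can therefore define a probability measure $\Q$ by
\[
  \dd\Q := \frac{w_n(Z)}{c_n}\dd\Prob.
\]
Permuting the first $n-1$ coordinates changes neither the distribution of $Z$ under $\Prob$
nor, by \eqref{eq:symmetry}, the function $w_n$.
So $(Z_1,\dots,Z_{n-1})$ is exchangeable under $\Q$,
and the inductive hypothesis, applied under $\Q$, gives
\[
  \Expect\prod_{k=1}^n w_k(Z_1,\dots,Z_k)
  =
  c_n\Expect_{\Q}\prod_{k=1}^{n-1} w_k(Z_1,\dots,Z_k)
  =
  c_1\cdots c_n.
\]
This proves \eqref{eq:goal} and the theorem.
\qed

\section{Proof of Corollary~\protect\ref{cor:product}}
\label{app:corollary}

Put $s:=(P_1,\dots,P_{n-1})$ and $s':=(P'_1,\dots,P'_{n-1})$.
By Theorem~\ref{thm:main}, $(P_n,P'_n)$ is uniform on $[0,1]^2$ and independent of $(s,s')$.
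With the convention $0\cdot\infty=0$,
the expected value of the process at time $n$ given $(s,s')$ is therefore
\[
  \int_0^1\!\!\int_0^1 F(s,t)F'(s',t')\dd t\dd t'
  =
  F(s)F'(s'),
\]
which is its value at time $n-1$.
The process is nonnegative and starts from 1, so it is also integrable.
\qed

\end{document}
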